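# Complements and the Price of Truthfulness: A Classification of Semi-Bandit Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Pay-per-click platforms must learn click rates while eliciting private values. With one slot, deterministic truthful mechanisms suffer regret of order $T^{2/3}$ in $T$ rounds, because truthful payments depend on clicks that are never observed. Babaioff, Sharma and Slivkins conjectured that this *informational obstacle* is far more general. We determine its exact extent in combinatorial semi-bandits. For every feasibility constraint and service cost, with a sufficiently wide range of values, the minimax welfare regret of deterministic truthful mechanisms is $0$, $\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$. A local test on pairs of outcomes decides which. The obstacle vanishes precisely when the agents are complements. In that case an optimistic mechanism, truthful for every realization of the clicks, attains $O(\sqrt T)$ social and individual regret, and $O(\log(T)/\Delta)$ social regret on instances with gap $\Delta$. With one arm per agent, $O(\sqrt T)$ regret is attainable if and only if the least cost of serving a set of agents is finite and submodular.

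## 1 Introduction

Advertising platforms, content networks and shared services repeatedly decide whom to serve. Each customer knows what a successful interaction, or *click*, is worth to her. How often clicks occur is learned only by serving her. A bid therefore changes both the allocation and the data that the platform collects.

Babaioff, Sharma and Slivkins [4] and Devanur and Kakade [10] showed that this coupling is costly. A truthful payment is determined by what the agent would have received at lower bids, and that may depend on clicks the platform never saw. For two advertisers and one slot, deterministic mechanisms that are truthful for every click realization have regret $\Omega(T^{2/3})$, whereas ordinary bandit algorithms achieve $O(\sqrt T)$. The authors of [4] named this the informational obstacle. They expected it in the other bandit settings of the literature, and conjectured that it extends to a very general class of mechanisms. Its extent has remained unknown. Kandasamy et al. [13], for instance, doubted that the lower bound extends easily to systems that serve several agents at once.

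In this paper we settle the question for combinatorial semi-bandits. The starting point is an idea of Basu and Sankararaman [7], developed for double auctions in which traders learn their own valuations. Their buyers bid upper confidence bounds and their sellers bid lower confidence bounds. Since the auction is monotone, with high probability it executes at least as many trades as it would at the true valuations, so learning never stalls. They call this *domination of information flow*.

We apply the idea to a different comparison. We make the actual run dominate *every run with lower bids*, on *every* click realization. Those are the runs that a truthful payment refers to, so the payment becomes computable. We then show that in every system where this construction does not apply, no deterministic truthful mechanism attains $O(\sqrt T)$ regret.

### 1.1 Main Contributions

1. We identify the *complementary* systems and give a deterministic truthful mechanism for them. They include excludable public goods, multicast trees, and shared pages on which each advertiser has several creatives. To our knowledge, the best earlier guarantee for such systems under this notion of truthfulness was the $T^{2/3}$ rate of explore-then-commit.
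   - The social welfare regret is $O(\sqrt T)$ with no logarithmic factor, and $O(\log(T)/\Delta)$ on instances with gap $\Delta$.
   - The utility of each agent and the profit of the auctioneer are within $O(\sqrt T)$, in expectation, of their values under the VCG mechanism with known click rates.

2. We prove matching lower bounds and classify all remaining systems. Their minimax regret is $0$, $\Theta(T^{2/3})$ or $\Theta(T)$. The conjecture of [4] is informal, and this classification answers it precisely for semi-bandits: truthfulness worsens the regret rate in all systems except the trivial and the complementary ones.

## 2 System Model

There are $n$ agents and a set $E=\{1,\dots,d\}$ of arms. Each arm $e$ has an owner $o(e)$. We write $E_i$ for the arms of agent $i$, and set $k=\max_i|E_i|$ and $S^i=S\cap E_i$.

A *system* is a family $\mathcal F\subseteq 2^E$ of feasible *outcomes* together with a known cost $c:\mathcal F\to\mathbb R$. Every arm belongs to some outcome. Agent $i$ has a private value $v_i\in[0,V]$ for each click on any of her arms.

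For $w\in\mathbb R^E$ let
$$w(S)=\sum_{e\in S}w_e,\qquad \Phi_w(S)=w(S)-c(S),\qquad W(w)=\max_{S\in\mathcal F}\Phi_w(S).$$
For $b\in\mathbb R^n$ and $q\in\mathbb R^E$, let $(b\circ q)_e=b_{o(e)}q_e$.

### 2.1 Interaction Protocol

We follow the protocol of [4]. A click table $\rho\in\{0,1\}^{E\times[T]}$ is hidden from the mechanism, and the agents submit bids $b\in[0,V]^n$ once. In round $t$ the mechanism shows an outcome $S_t\in\mathcal F$, chosen from the bids and its past observations. It then observes $\rho_e(t)$ for $e\in S_t$. The outcomes and observations form the *transcript*. The payments $p_i$ are functions of the bids and the transcript.

If agent $i$ receives $C_i$ clicks in total, her utility is $U_i=v_iC_i-p_i$. A mechanism is *truthful* if $b_i=v_i$ maximizes $U_i$ for every $i$, $v_i$, $b_{-i}$ and $\rho$. It is *normalized* if $0\le p_i\le b_iC_i$ always holds.

### 2.2 Neighboring outcomes

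Two distinct outcomes $A,B$ are *neighbors* if they are the only maximizers of $\Phi_w$ for some $w\in(0,\infty)^E$, called a *witness*. A pair of neighbors is

- **nested** if $A\subset B$ or $B\subset A$;
- **neutral** if $c(A)=c(B)$ and $A\triangle B\subseteq E_i$ for a single agent $i$;
- **rival** if it is not nested, but $A^i$ and $B^i$ are comparable under inclusion for every $i$;
- **crossing** otherwise.

The types are mutually exclusive, since nested outcomes of equal cost cannot tie at a positive $w$. A system is

- **trivial** if it has no neighbors;
- **complementary** if it has neighbors and every pair is nested or neutral;
- **competitive** if it has a rival pair and no crossing pair;
- **hopeless** if it has a crossing pair.

Let $V_0\ge0$ be the least number such that, for every $V>V_0$, each pair of neighbors has a witness in $(0,V)^E$. It is finite, and it is $0$ when $c$ is constant. Our upper bounds hold for every $V$. The lower bounds assume $V>V_0$, so that the agents' values can reach every boundary between outcomes.

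### 2.3 Regret definition

For regret, the entries $\rho_e(t)$ are independent Bernoulli variables with unknown means $\mu_e$, and $b=v$. The social welfare regret is
$$R_{SW}(T)=T\,W(v\circ\mu)-\mathbb E\sum_{t=1}^T\Phi_{v\circ\mu}(S_t).$$
The minimax regret $R^*(T)$ is the infimum of $\sup_{v,\mu}R_{SW}(T)$ over deterministic, truthful, normalized mechanisms. The gap $\Delta$ of an instance is the smallest positive value of $W(v\circ\mu)-\Phi_{v\circ\mu}(S)$ over $S\in\mathcal F$.

With known click rates, the VCG mechanism gives agent $i$ and the auctioneer the per-round utilities
$$u_i^*=W(v\circ\mu)-W((0,v_{-i})\circ\mu),\qquad u_0^*=W(v\circ\mu)-\sum_{i=1}^n u_i^*.$$
The auctioneer's realized profit is $U_0=\sum_ip_i-\sum_tc(S_t)$. The individual regrets are $R_i(T)=\mathbb E|Tu_i^*-U_i|$ for $0\le i\le n$.

## 3 Optimistic Allocation for Domination of Lower Bids

We first fix a tie-breaking rule. For $b\ge0$, $q\ge0$ and $\eta>0$, give arm $e$ the perturbed weight $(b_{o(e)}+\eta)(q_e+\eta^e)$. These weights are monic polynomials in $\eta$ of distinct degrees. Hence, for all small $\eta$, the outcomes have distinct welfare and a fixed order. Let $\sigma(b,q)$ be the best one. By continuity it maximizes $\Phi_{b\circ q}$.

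Let $N(e)=E_{o(e)}\setminus\{e\}$ be the set of *siblings* of $e$. Let $\mathcal N=\{N(e):e\in E\}$ and $P=|\mathcal N|$. Then $P\le d$, and $P=1$ when $k=1$. Set
$$\lambda=3k,\qquad \varepsilon_r=\lambda^{-r},\qquad L=\min\big\{r\ge0:\varepsilon_r\le\lambda^{3/2}\sqrt{P/T}\big\},\qquad \tau_r=\Big\lceil\frac{1+\ln(\varepsilon_{r+1}/\varepsilon_L)}{\varepsilon_{r+1}^2}\Big\rceil.$$

**The mechanism.** Start with estimates $m^0=0\in\mathbb R^E$ and with every arm *live*. Run the following steps, stopping after round $T$.

1. Epoch $r=0,\dots,L-1$ has one block of $\tau_r$ rounds for each $N\in\mathcal N$, in a fixed order. In each round $t$ of block $N$, show $S_t=\sigma(b,q_t)$, where the *index vector* is
$$q_t=m^r+\lambda\varepsilon_r\mathbf 1_{E\setminus N}.\tag{1}$$
2. At the end of epoch $r$, consider each live arm $e$. If it was shown in block $N(e)$, let $m^{r+1}_e$ be its click frequency in that block, projected onto $[m^r_e-\varepsilon_r,\,m^r_e+\varepsilon_r]$. Otherwise *retire* it. The estimate of a retired arm never changes again.
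3. In the *final phase*, after the last epoch, use $q_t=m^L$ and show $\sigma(b,q_t)$.
4. For a click on $e\in S_t^i$ in round $t$, charge agent $i$
$$\theta_{e,t}=\inf\{x\in[0,b_i]:e\in\sigma((x,b_{-i}),q_t)\}.\tag{2}$$

**Key Insights:** Block $N(e)$ is designed to favor arm $e$. The arms of the other agents receive a bonus, because in a complementary system they can only help $e$. This is the counterpart of the trade-favoring bids of [7]. The siblings of $e$ receive no bonus, because they could displace it.

The projection limits how far the estimates can move later, whatever the clicks are. An arm that loses in its own block therefore loses in all later epochs, both at the submitted bids and at all lower bids. Its missing clicks affect neither allocations nor payments.

## 4 Regret Upper Bound

Let $\Gamma=47\,V k^{3/2}d\sqrt{PT}$. With one arm per agent, $\Gamma=47\,Vn\sqrt T$.

**Theorem 1.** *In every complementary system, the mechanism of Section 3 is truthful and normalized. On every instance,*
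$$R_{SW}(T)\le\Gamma\qquad\text{and}\qquad R_{SW}(T)=O\Big(\frac{V^2k^4d^2P\log(2T)}{\Delta}\Big),$$
*where the hidden constant is absolute.*

**Theorem 2.** *In the same setting, $R_i(T)\le4\Gamma$ for every agent $i$, and $R_0(T)\le(4n+2)\Gamma$.*

Combining Theorem 1 with explore-then-commit and the lower bounds of Section 5 gives our main result.

**Theorem 3 (Classification).** *Fix a system and $V>V_0$. As $T\to\infty$, the minimax regret is as follows, with constants depending on the system and on $V$.*

| System | Trivial | Complementary | Competitive | Hopeless |
|---|---|---|---|---|
| $R^*(T)$ | $0$ | $\Theta(\sqrt T)$ | $\Theta(T^{2/3})$ | $\Theta(T)$ |

With one arm per agent the test takes a familiar form. Let $\bar c(S)=\min\{c(S'):S\subseteq S'\in\mathcal F\}$ be the least cost of serving everyone in $S$, with $\min\emptyset=\infty$.

**Corollary 4.** *Let $k=1$ and $V>V_0$. If $\bar c$ is finite and submodular, then $R^*(T)\le47\,Vn\sqrt T$. Otherwise $R^*(T)=\Theta(T^{2/3})$.*

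**Price of truthfulness:** Without incentives, every fixed system admits $O(\sqrt T)$ regret, by treating each outcome as one arm of an ordinary bandit [1]. The last two columns of the table are therefore due to the requirement of truthful, normalized payments.

**Randomization:** Theorem 3 also holds for *universally truthful* mechanisms. These draw a random seed and then run a deterministic, truthful, normalized mechanism. Truthfulness in expectation over the seed is a weaker requirement, and our lower bounds do not apply to it.

### 4.1 Proof Outline of Regret Upper Bounds

Complete proofs are in Appendix A.

**From neighbors to monotonicity:** Along a generic segment of weights, the best outcome changes through a sequence of neighbors. In a complementary system it follows that raising a bid only adds arms. Raising the indices of one agent never removes an arm of another (Lemmas 9 and 10).

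**Domination:** We compare the mechanism with a fictitious learner that sees the whole click table, so that its indices do not depend on the bids. The two choose the same outcome at the submitted bids and at all lower bids (Lemmas 11 and 12). The prices (2) are then thresholds that an agent cannot influence, which gives truthfulness.

**Social and individual regret:** Both are controlled by the total error of the fictitious indices. An early estimation error may never be corrected. The block lengths $\tau_r$ keep its expected size below $\varepsilon_L$ (Lemma 13).

## 5 Lower Bounds

The next lemma shows that a form of domination is necessary. It is a version of the pointwise monotonicity and weak separation conditions of [4, 9], and its proof uses their device of changing a single click.

**Lemma 5.** *Fix a deterministic, truthful, normalized mechanism, an agent $i$, bids $b_{-i}$, and $y\in(0,V]$. For almost every $x\in[0,y)$, the following hold for all $e\in E_i$ and all $t$.*

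*(i) On every click table, if $e$ is shown in round $t$ at bid $x$, then it is shown in round $t$ at bid $y$.*

*(ii) Whether $e$ is shown in round $t$ at bid $x$ is a function of the transcript produced at bid $y$ on the same table.*

Throughout this section $V>V_0$. Proofs are in Appendix B.

### 5.1 $\Omega(\sqrt T)$ lower bound for nontrivial systems

**Proposition 6.** *If the system has a pair of neighbors, then $R^*(T)=\Omega(\sqrt T)$.*

This is the usual two-point argument and does not use incentives.

### 5.2 $\Omega(T^{2/3})$ lower bound from a rival pair

**Proposition 7.** *If the system has a rival pair, then $R^*(T)=\Omega(T^{2/3})$.*

At a rival boundary, some agent $i$ gains an arm while another agent loses an arm $f$. When $i$ bids high, a mechanism with regret $R$ samples $f$ only $O(R)$ times in expectation. By Lemma 5, these samples must also suffice to decide the allocation of $i$ at the boundary. This costs order $T/\sqrt R$.

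### 5.3 $\Omega(T)$ lower bound from a crossing pair

**Proposition 8.** *If the system has a crossing pair, then $R^*(T)=\Omega(T)$.*

Here efficiency requires an agent to lose one of her own arms as her bid rises, which Lemma 5 forbids.

## 6 Example Systems

**Shared infrastructure:** Let $k=1$ and $\mathcal F=2^E$. Take $c$ to be a fixed cost for any nonempty set, a concave increasing function of $|S|$, or the cost of connecting $S$ to the root of a tree. Each is nondecreasing and submodular, so the regret is $\Theta(\sqrt T)$ whenever $c(E)>c(\emptyset)$.

**Capacity and congestion:** If $k=1$ and the agents cannot all be served together, then $\bar c(E)=\infty$ and the regret is $\Theta(T^{2/3})$. The same rate holds for $\mathcal F=2^E$ and $c(S)=|S|^2$ with $n\ge2$.

**Several creatives:** Suppose each advertiser shows at most one of her arms, and the cost is a submodular function of the set of advertisers shown. Optimal sets of advertisers are then closed under union, so two neighbors use comparable sets of advertisers. If these sets differ, the pair is nested. If they coincide, exactly one advertiser has two best arms and the pair is neutral. The regret is thus $O(\sqrt T)$.

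In contrast, take one advertiser who must show exactly one of two creatives with *different* costs. The two outcomes form a crossing pair, and the regret is $\Theta(T)$.

**Position auctions:** Let arms be advertiser–slot pairs and outcomes be matchings, at zero cost, with at least two advertisers and two slots. Take two maximum matchings that differ by two advertisers exchanging slots. Weight $1$ on their arms and a tiny weight elsewhere is a witness, and the pair is crossing. The regret is $\Theta(T)$, as argued in [9].

## 7 Related Work

**Deterministic bandit mechanisms:** The closest work is [4], which characterizes truthful single-slot mechanisms. It proves the $\Omega(T^{2/3})$ welfare bound for two agents, and for more agents under independence of irrelevant alternatives. Devanur and Kakade [10] prove that rate for revenue. Both papers give the explore-then-commit mechanism that we use for competitive systems, and Proposition 7 builds on the conflict between pricing and sampling that they identified.

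Das Sarma, Gujar and Narahari [9] characterize multi-slot mechanisms with unrelated click rates and argue that their regret is linear. Gatti et al. [11] study structured multi-slot models. Padmanabhan et al. [17] obtain logarithmic bounds for a regret that ignores small losses.

**Weaker notions of truthfulness:** Babaioff, Kleinberg and Slivkins [3] obtain $\tilde O(\sqrt T)$ regret with truthfulness in expectation over a random perturbation of the bids. Their rule NewCB reserves designated rounds for sampling each arm, as our blocks do. Hu and Simchi-Levi [12] reach this rate for adversarial clicks, again with randomization.

Kandasamy et al. [13] learn the VCG mechanism from self-reported rewards with approximate incentives. Their $\Omega(T^{2/3})$ bound is a worst case over systems, so it is consistent with Theorem 2. Chen, Feng and Zhao [8] trade regret against approximate truthfulness in procurement, and ask for payment rules that can safely use adaptively collected data.

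**Learning in double auctions:** Basu and Sankararaman [7] introduced domination of information flow for traders who follow a prescribed protocol under the average-price mechanism, which is not truthful. Their domination concerns the number of trades and holds with high probability. Ours concerns the observations needed at lower bids and holds for every click table.

**Other tools:** The four rates, the use of neighbors and the names "trivial" and "hopeless" follow the classification of partial monitoring games [6]. Describing complementarity through the boundaries between optimal bundles follows Baldwin and Klemperer [5], and its link to submodularity goes back to Topkis [18]. Shrinking the served set is familiar from cost sharing [15]. The epoch schedule and confidence levels adapt ideas from [1, 2].

## 8 Conclusion and Future Work

For deterministic truthful semi-bandit mechanisms, the minimax rate is determined by the types of neighboring outcomes. In complementary systems, optimism collects all the information that payments require. A single rival pair raises the regret to order $T^{2/3}$, and a single crossing pair makes it linear.

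We have not determined the optimal dependence on $n$, $k$ and $d$, nor the classification for $V\le V_0$. Systems in which arms share click parameters, such as separable position models, also remain to be classified.

## References

[1] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[2] P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica* 61, 2010.

[3] M. Babaioff, R. Kleinberg and A. Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM* 62(2), 2015.

[4] M. Babaioff, Y. Sharma and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing* 43:194–230, 2014.

[5] E. Baldwin and P. Klemperer. Understanding preferences: "Demand types", and the existence of equilibrium with indivisibilities. *Econometrica* 87(3), 2019.

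[6] G. Bartók, D. Foster, D. Pál, A. Rakhlin and C. Szepesvári. Partial monitoring: Classification, regret bounds, and algorithms. *Mathematics of Operations Research* 39(4), 2014.

[7] S. Basu and A. Sankararaman. Double auctions with two-sided bandit feedback. arXiv:2208.06536, 2022.

[8] Y. Chen, S. Feng and S. Zhao. Contextual procurement auctions with bandit learning. arXiv:2607.05813, 2026.

[9] A. Das Sarma, S. Gujar and Y. Narahari. Multi-armed bandit mechanisms for multi-slot sponsored search auctions. arXiv:1001.1414, 2010.

[10] N. Devanur and S. Kakade. The price of truthfulness for pay-per-click auctions. EC, 2009.

[11] N. Gatti, A. Lazaric, M. Rocco and F. Trovò. Truthful learning mechanisms for multi-slot sponsored search auctions with externalities. arXiv:1405.2484, 2014.

[12] H. Hu and D. Simchi-Levi. Optimal ex-post monotone allocation in adversarial multi-armed bandits. arXiv:2612.32604, 2026.

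[13] K. Kandasamy, J. Gonzalez, M. Jordan and I. Stoica. VCG mechanism design with unknown agent values under stochastic bandit feedback. arXiv:2004.08924, 2020.

[14] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[15] H. Moulin and S. Shenker. Strategyproof sharing of submodular costs: Budget balance versus efficiency. *Economic Theory* 18, 2001.

[16] R. Myerson. Optimal auction design. *Mathematics of Operations Research* 6(1), 1981.

[17] D. Padmanabhan, S. Bhat, K. J. Prabuchandran, S. Shevade and Y. Narahari. A dominant strategy truthful, deterministic multi-armed bandit mechanism with logarithmic regret. arXiv:1703.00632, 2017.

[18] D. Topkis. Minimizing a submodular function on a lattice. *Operations Research* 26(2), 1978.

## Appendix A: Proofs from Section 4

### A.1 Monotonicity of the best outcome

**Lemma 9.** *Let $(b,q)$ and $(b',q')$ be nonnegative, with $b=b'$ or $q=q'$. There are outcomes $\sigma(b,q)=A_0,\dots,A_J=\sigma(b',q')$, with $J\ge0$, and a vector $\delta\in\mathbb R^E$ such that:*

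1. *$A_j$ and $A_{j+1}$ are neighbors, and $\delta(A_{j+1})>\delta(A_j)$.*
2. *$\delta_e$ has the sign of $q'_e-q_e$ if $b=b'$, and the sign of $b'_{o(e)}-b_{o(e)}$ if $q=q'$.*
3. *If $q=q'$ and only one bid changes, no pair $\{A_j,A_{j+1}\}$ is neutral.*

*Proof.* Apply the perturbation of Section 3 to both endpoints with the same small $\eta$. All coordinates become positive, and at each endpoint all outcomes have distinct welfare. These facts, and the two maximizers, persist if we add to both $q$ and $q'$ a vector $\xi$ from a small open ball around $0$. Let $b(s)$ and $q(s)$, for $s\in[0,1]$, interpolate linearly between the perturbed endpoints, and put
$$w(s)=b(s)\circ(q(s)+\xi).$$
One factor is constant, so $w(s)$ is affine in $s$. The vector $\delta=w(1)-w(0)$ satisfies item 2.

Three distinct $0/1$ vectors are never collinear. So the set $H$ of weights at which three given outcomes tie is empty or an affine subspace of dimension $d-2$. If $w(s)=u\in H$, then $\xi=(u_e/b_{o(e)}(s))_e-q(s)$. Such $\xi$ lie in a smooth image of $H\times[0,1]$, which is a null set in $\mathbb R^d$. Choose $\xi$ outside these finitely many null sets.

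The functions $s\mapsto\Phi_{w(s)}(S)$ are now distinct affine functions, no three of which meet. At each breakpoint of their upper envelope there are exactly two maximizers, and the slope $\delta(S)$ strictly increases. This proves item 1.

For item 3, suppose only $b_i$ changes. Then $\delta$ vanishes outside $E_i$, and on $E_i$ it is a multiple of $w(s)$ for every $s$. Let $A,B$ be a neutral pair that ties at $w(s)$, with $A\triangle B\subseteq E_l$. If $l\ne i$, then $\delta(A)=\delta(B)$. If $l=i$, the tie and the equal costs give $w(s)(A^i)=w(s)(B^i)$, so again $\delta(A)=\delta(B)$. By item 1, this pair is not consecutive in the sequence. ∎

**Lemma 10.** *Order sets by inclusion.*

*(a) If there is no crossing pair, $\sigma(b,q)^i$ is nondecreasing in $b_i$.*

*(b) In a complementary system, $\sigma(b,q)$ is nondecreasing in $b$.*

*(c) In a complementary system, $\sigma(b,q)^i$ is nondecreasing in $(q_f)_{f\notin E_i}$.*

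*(d) Let $q,q'$ agree outside $E_i$, and let $e\in\sigma(b,q')^i$. If $q_e-q'_e\ge\sum_{f\in N(e)}|q_f-q'_f|$, then $e\in\sigma(b,q)$.*

*(e) If $q,q'$ agree on $\sigma(b,q)\cup\sigma(b,q')$, then $\sigma(b,q)=\sigma(b,q')$.*

*Proof.* For (a)–(c), consider one step from $A$ to $B$ in Lemma 9. In each case $\delta\ge0$ and $\delta(B)>\delta(A)$.

(a) The pair is nested or rival, so $A^i$ and $B^i$ are comparable. Since $\delta$ is supported on $E_i$, we get $A^i\subset B^i$.

(b) Raise one bid at a time. Each step is then nested, so $A\subset B$.

(c) A nested step has $A\subset B$. A neutral step cannot involve agent $i$, because $\delta$ vanishes on $E_i$. So it has $A^i=B^i$.

(d) Let $S'=\sigma(b,q')$ and $S=\sigma(b,q)$, and suppose $e\notin S$. For small $\eta$, the perturbed welfare of $S'$ exceeds that of $S$ at $q'$. Moving to $q$ changes this difference by at least
$$(b_i+\eta)\Big(q_e-q'_e-\sum_{f\in N(e)}|q_f-q'_f|\Big)\ge0.$$
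So $S'$ still beats $S$ at $q$, a contradiction.

(e) Each of the two outcomes has the same perturbed welfare at $q$ as at $q'$. If they were distinct, each would strictly beat the other. ∎

### A.2 Domination and truthfulness

In Sections A.2–A.4 the system is complementary. Call a sequence $(m^r)$ in $[0,1]^E$ *admissible* if $\|m^{r+1}-m^r\|_\infty\le\varepsilon_r$ for all $r$. Any such sequence defines index vectors by (1) and step 3. The mechanism's estimates are admissible on every click table.

**Lemma 11.** *Fix an admissible sequence. Let $q$ be its index vector in block $N(e)$ of epoch $r$, and let $q'$ be its index vector in any round after epoch $r$. If $e\notin\sigma(b,q)$, then $e\notin\sigma(b',q')$ for all $0\le b'\le b$.*

*Proof.* Let $i=o(e)$. Since $\lambda\ge3$,
$$\|q'-m^r\|_\infty\le\sum_{s\ge r}\varepsilon_s+\lambda\varepsilon_{r+1}\le3\varepsilon_r.$$
Let $q''$ equal $q'$ on $E_i$ and $q$ elsewhere. For $f\notin E_i$ we have $q_f=m_f^r+\lambda\varepsilon_r\ge q'_f$, so $q''\ge q'$.

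Suppose $e\in\sigma(b',q')$. Lemma 10(b) and (c) give $e\in\sigma(b,q'')$. The siblings of $e$ satisfy $q_f=m^r_f$, so
$$q_e-q''_e\ge(\lambda-3)\varepsilon_r=3(k-1)\varepsilon_r\ge\sum_{f\in N(e)}|q_f-q''_f|.$$
Lemma 10(d) now gives $e\in\sigma(b,q)$, a contradiction. ∎

We next define the fictitious learner. Let $\hat\mu^r_e$ be the average of $\rho_e(t)$ over block $N(e)$ of epoch $r$, whether or not $e$ is shown. Set $\bar m^0=0$, and let $\bar m^{r+1}_e$ be the projection of $\hat\mu^r_e$ onto $[\bar m^r_e-\varepsilon_r,\bar m^r_e+\varepsilon_r]$. This sequence is admissible. Its index vector $\bar q_t$ depends only on the entries of $\rho$ before round $t$, and not on the bids.

**Lemma 12 (Domination).** *Run the mechanism with bids $b$ on any table $\rho$. For every round $t$ and every $0\le b'\le b$,*
$$\sigma(b',q_t)=\sigma(b',\bar q_t).$$

*Proof.* We use induction on the epoch $r$, treating the final phase as epoch $L$. The hypothesis is that the claim holds in all earlier epochs, and that $m^r_e=\bar m^r_e$ for every live arm $e$. This is true for $r=0$.

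Let $t$ lie in epoch $r$, and let $e$ be retired. In a round $s$ of block $N(e)$ of an earlier epoch, $e$ was absent from $\sigma(b,q_s)=\sigma(b,\bar q_s)$. Applying Lemma 11 to both sequences shows that $e$ is absent from both $\sigma(b',q_t)$ and $\sigma(b',\bar q_t)$. The vectors $q_t$ and $\bar q_t$ agree on the live arms, so Lemma 10(e) proves the claim for round $t$.

An arm that remains live after epoch $r$ was shown throughout its own block. It therefore receives the same update in both sequences, which completes the induction. ∎

*Proof of truthfulness in Theorem 1.* Fix $i$, $b_{-i}$ and $\rho$. For $e\in E_i$ define
$$\bar\theta_{e,t}=\inf\{x\in[0,V]:e\in\sigma((x,b_{-i}),\bar q_t)\},\qquad\inf\emptyset=\infty.$$
This does not depend on $b_i$. By Lemma 12, for every $b_i$ the mechanism shows $\sigma(b,\bar q_t)$, and the price (2) of a shown arm equals $\bar\theta_{e,t}$. Hence
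$$U_i=\sum_{t}\ \sum_{e\in\sigma(b,\bar q_t)^i}\rho_e(t)\,(v_i-\bar\theta_{e,t}).\tag{3}$$
By Lemma 10(a), arm $e$ is shown if $b_i>\bar\theta_{e,t}$ and is not shown if $b_i<\bar\theta_{e,t}$. The bid $b_i=v_i$ thus collects every positive term and no negative term. Prices lie in $[0,b_i]$, so the mechanism is normalized. ∎

### A.3 Social welfare regret

Let $a_t=(\lambda+1)\varepsilon_r$ if $t$ lies in epoch $r<L$, and $a_t=\varepsilon_L$ in the final phase. If the horizon ends before the epochs do, extend $\rho$ by independent rounds for the analysis. Define
$$Z_e=\max_{0\le r<L}\big(|\hat\mu_e^r-\mu_e|-\varepsilon_{r+1}\big)^+,$$
with $Z_e=0$ if $L=0$.

**Lemma 13.** *We have $\|\bar q_t-\mu\|_1\le d\,a_t+\sum_eZ_e$, with $\mathbb EZ_e\le\varepsilon_L$ and $\mathbb EZ_e^2\le L\varepsilon_L^2$. Moreover,*
$$V\,\mathbb E\sum_{t=1}^T\|\bar q_t-\mu\|_1\le\Gamma.$$

*Proof.* The projection $y$ of a number $x$ onto $[m-\varepsilon,m+\varepsilon]$ satisfies $\min(x,m+\varepsilon)\le y\le\max(x,m-\varepsilon)$. Therefore
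$$|\bar m_e^{r+1}-\mu_e|\le\max\big(|\hat\mu^r_e-\mu_e|,\ |\bar m^r_e-\mu_e|-\varepsilon_r\big).$$
Since $\varepsilon_0=1$, induction gives $|\bar m^r_e-\mu_e|\le\varepsilon_r+Z_e$. Adding the bonus in (1) proves the first claim.

For $z\ge0$, Hoeffding's inequality and $\tau_{s-1}\varepsilon_s^2\ge1+\ln(\varepsilon_s/\varepsilon_L)$ give
$$\mathbb P(Z_e>z)\le\sum_{s=1}^L2\exp\big(-2\tau_{s-1}(\varepsilon_s+z)^2\big)\le\sum_{s=1}^L\Big(\frac{\varepsilon_L}{\varepsilon_s}\Big)^2\exp\Big(-\frac{4z}{\varepsilon_s}\Big).$$
Integrating, $\mathbb EZ_e\le\sum_s\varepsilon_L^2/(4\varepsilon_s)\le\varepsilon_L$ and $\mathbb EZ_e^2\le L\varepsilon_L^2/8$.

Substituting $j=L-r-1$ and using $\lambda\ge3$,
$$\sum_{r<L}\tau_r\varepsilon_r\le\frac{2\lambda}{\varepsilon_L}\sum_{j\ge0}\frac{1+j\ln\lambda}{\lambda^j}\le\frac{5\lambda}{\varepsilon_L}.$$
So the epochs contribute at most $5P\lambda(\lambda+1)/\varepsilon_L\le7P\lambda^2/\varepsilon_L$ to $\sum_ta_t$. If $L\ge1$, minimality of $L$ gives $\varepsilon_L>\sqrt{\lambda P/T}$, and this contribution is at most $7\lambda^{3/2}\sqrt{PT}$. If $L=0$ there are no epochs. In both cases
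$$\mathbb E\sum_t\|\bar q_t-\mu\|_1\le d\big(7\lambda^{3/2}\sqrt{PT}+2T\varepsilon_L\big)\le9d\lambda^{3/2}\sqrt{PT}.$$
The claim follows from $9\cdot3^{3/2}<47$. ∎

*Proof of the regret bounds in Theorem 1.* Let $\ell_t=W(v\circ\mu)-\Phi_{v\circ\mu}(S_t)$, and let $S^*$ be an optimal outcome. By Lemma 12, $S_t$ maximizes $\Phi_{v\circ\bar q_t}$. Hence
$$\ell_t\le V\sum_{e\in S^*\triangle S_t}|\bar q_{t,e}-\mu_e|\le V\|\bar q_t-\mu\|_1,$$
and Lemma 13 gives $R_{SW}(T)\le\Gamma$.

For the second bound, put $\alpha_t=Vd\,a_t$ and $Y=V\sum_eZ_e$. Then $\ell_t\le2\max(\alpha_t,Y)$, and $\ell_t$ is either $0$ or at least $\Delta$. It follows that
$$\ell_t\le2\alpha_t\mathbf 1(\alpha_t\ge\Delta/2)+4Y^2/\Delta.$$
We use $T\varepsilon_L^2\le\lambda^3P$ and $L\le L\ln\lambda=\ln(1/\varepsilon_L)\le\frac12\ln T$.

- The second term sums to at most $4V^2d^2L\lambda^3P/\Delta$ in expectation.
- In the final phase, the first term is at most $4\alpha_t^2/\Delta$. It sums to at most $4V^2d^2\lambda^3P/\Delta$.
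- In epoch $r$, the first term sums to at most $4VdP(\lambda+1)\lambda^2(1+L\ln\lambda)/\varepsilon_r$. It vanishes unless $1/\varepsilon_r\le2Vd(\lambda+1)/\Delta$. The geometric sum over these epochs is $O(V^2d^2P\lambda^4\log(2T)/\Delta)$.

Adding the three contributions proves the bound. ∎

### A.4 Individual regret

*Proof of Theorem 2.* For $e\in E_i$ let $g_{e,t}=(v_i-\bar\theta_{e,t})^+\in[0,V]$. It is determined by the entries of $\rho$ before round $t$. By (3), $U_i=\sum_t\sum_{e\in E_i}\rho_e(t)g_{e,t}$.

The function $x\mapsto W((x,v_{-i})\circ\bar q_t)$ is convex and piecewise linear. Away from its breakpoints, its slope is the sum of $\bar q_{t,e}$ over the arms of agent $i$ in a maximizer. Integrating over $[0,v_i]$ gives
$$\sum_{e\in E_i}\bar q_{t,e}\,g_{e,t}=W(v\circ\bar q_t)-W((0,v_{-i})\circ\bar q_t).$$
Replace $\bar q_t$ by $\mu$, keeping $g_{e,t}$ fixed. Each of the three terms changes by at most $V\|\bar q_t-\mu\|_1$, so
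$$\Big|\sum_{e\in E_i}\mu_eg_{e,t}-u_i^*\Big|\le3V\|\bar q_t-\mu\|_1.$$
The martingale $\sum_t\sum_{e\in E_i}(\rho_e(t)-\mu_e)g_{e,t}$ has variance at most $V^2kT/4$. By Lemma 13, $R_i(T)\le3\Gamma+V\sqrt{kT}/2\le4\Gamma$.

The sum $\sum_{i=0}^nU_i$ is the realized welfare. It differs from $\sum_t\Phi_{v\circ\mu}(S_t)$ by a martingale of variance at most $V^2dT/4$. Therefore $\mathbb E|TW(v\circ\mu)-\sum_{i=0}^nU_i|\le2\Gamma$, and the triangle inequality gives $R_0(T)\le(4n+2)\Gamma$. ∎

### A.5 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* The lower bounds are Propositions 6–8. We prove the upper bounds.

In a trivial system, Lemma 9 shows that $\sigma(\mathbf 1,w)$ is the same outcome for all $w\ge0$. Showing it for free has zero regret. In a hopeless system, showing any fixed outcome for free has regret $O(T)$. Complementary systems are covered by Theorem 1.

In a competitive system, let $s=\lceil T^{2/3}\rceil$. For each arm $e$, show a fixed outcome containing $e$ for $s$ rounds at no charge, and let $\hat\mu_e$ be the click frequency of $e$ in those rounds. In the remaining rounds show $\sigma(b,\hat\mu)$ and charge (2) with $q_t=\hat\mu$.

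The vector $\hat\mu$ does not depend on the bids. Lemma 10(a) and the argument following (3) therefore give truthfulness and normalization. The regret is at most
$$ds\,(Vd+\max c-\min c)+\frac{VdT}{2\sqrt s}=O(T^{2/3}).\qquad∎$$

*Proof of Corollary 4.* When $k=1$, every pair of neighbors is nested or rival. By Theorems 1 and 3, it suffices to show that all pairs are nested if and only if $\bar c$ is finite and submodular.

Suppose $\bar c$ is finite and submodular, and let $w$ be a witness for $A,B$. For any $S\subseteq E$ with cheapest feasible superset $S'$,
$$w(S)-\bar c(S)\le\Phi_w(S')\le W(w).$$
As $w$ is positive, equality throughout forces $S=S'\in\{A,B\}$. Both $A$ and $B$ attain equality, since $\bar c\le c$ on $\mathcal F$. The maximizers of the supermodular function $S\mapsto w(S)-\bar c(S)$ are closed under union. So $A\cup B\in\{A,B\}$, and the pair is nested.

Conversely, suppose all pairs are nested. By Lemma 9, $\sigma(\mathbf 1,w)$ is nondecreasing in $w$. For large $M$, each arm $e$ belongs to $\sigma(\mathbf 1,M\mathbf 1_{\{e\}})$. Hence $E=\sigma(\mathbf 1,M\mathbf 1_E)\in\mathcal F$, and $\bar c$ is finite. Moreover,
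$$W(w+M\mathbf 1_{\{e\}})-W(w)=\int_0^M\mathbf 1\big(e\in\sigma(\mathbf 1,w+s\mathbf 1_{\{e\}})\big)\,ds$$
is nondecreasing in $w$. It follows that
$$S\mapsto M|S|-W(M\mathbf 1_S)=\min_{S'\in\mathcal F}\big(c(S')+M|S\setminus S'|\big)$$
is submodular. For large $M$ this function equals $\bar c$. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Proof of Lemma 5

Write $C_i(x,\rho)$ and $p_i(x,\rho)$ for the clicks and payment of agent $i$ at bid $x$. Let $u(x,\rho)=xC_i(x,\rho)-p_i(x,\rho)$. By truthfulness, $u(\cdot,\rho)$ is convex and Lipschitz, with subgradient $C_i(x,\rho)$ at $x$. By normalization, $u(0,\rho)=0$. This gives Myerson's identity [16],
$$u(x,\rho)=\int_0^xC_i(s,\rho)\,ds.$$

Fix $\rho$, $e\in E_i$ and $t$. Let $\chi(x)$ indicate that $e$ is shown in round $t$ at bid $x$. Let $\rho^0$ agree with $\rho$ before round $t$ and be zero from round $t$ on. Let $\rho^1$ be $\rho^0$ with one click added at $(e,t)$.

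At any bid, the runs on $\rho$, $\rho^0$ and $\rho^1$ agree up to and including the choice of $S_t$. Hence $C_i(x,\rho^1)-C_i(x,\rho^0)=\chi(x)$, and
$$G(x):=u(x,\rho^1)-u(x,\rho^0)=\int_0^x\chi(s)\,ds.$$
If $\chi(x)=0$, the added click is never observed. The two transcripts then coincide, so $G(x)=0$.

Let $\theta=\sup(\{0\}\cup\{x:\chi(x)=0\})$. Then $\chi=1$ on $(\theta,V]$. By continuity $G(\theta)=0$, so $\chi=0$ almost everywhere on $[0,\theta]$, and $G(y)=(y-\theta)^+$. Thus, for almost every $x<y$,
$$\chi(x)=\mathbf 1(x>\theta)=\mathbf 1\big(x>y-G(y)\big).$$
There are finitely many triples $(\rho,e,t)$, so one null set of exceptions serves for all of them.

The first equality gives (i), since $x>\theta$ implies $y>\theta$. For (ii), the transcripts at bid $y$ on $\rho^0$ and $\rho^1$ can be reconstructed from the first $t-1$ rounds of the transcript at bid $y$ on $\rho$. They determine $G(y)$. ∎

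**Random seeds.** For a universally truthful mechanism, assume as usual that outcomes are jointly measurable in the seed and the bids, and include the seed in the transcript. By Fubini's theorem, for almost every $x$ the conclusions of Lemma 5 hold for almost every seed. The proofs below then apply unchanged.

### B.2 Instances near a boundary

Fix a truthful normalized mechanism with worst-case regret $R$. Let $A,B$ be neighbors with a witness $w\in(0,V)^E$. Choose $\bar v$ with $\|w\|_\infty<\bar v<V$, and set $\mu=w/\bar v\in(0,1)^E$.

Given an agent $i$ and an arm $f$, define the instance $I(z,\epsilon)$ as follows. Agent $i$ has value $\bar v+z$, the others have value $\bar v$, and the click rates are $\mu-\epsilon\mathbf 1_{\{f\}}$. Let $\varphi(z,\epsilon)$ be the welfare of $B$ minus that of $A$ in this instance.

We have $\varphi(0,0)=0$, and every other outcome is strictly suboptimal in $I(0,0)$. So there are constants $h,\kappa>0$, independent of $T$ and of the mechanism, such that for $|z|,|\epsilon|\le h$ the instance is valid and the following hold.

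**(F1)** Every outcome other than the better of $A$ and $B$ loses at least $|\varphi(z,\epsilon)|$ per round.

**(F2)** The total variation distance between the transcripts under $I(z,\epsilon)$ and $I(z,-\epsilon)$ is at most $\sqrt{\kappa\epsilon^2M_f/2}$. Here $M_f$ is the expected number of rounds in which $f$ is shown under $I(z,\epsilon)$.

Fact (F1) follows from continuity. For (F2), take $h$ small enough that $\mu_f\pm h\in(0,1)$, and choose $\kappa$ so that the Bernoulli divergence satisfies $\mathrm{kl}(\mu_f-\epsilon,\mu_f+\epsilon)\le\kappa\epsilon^2$. By the chain rule, as in [14, Lemma 15.1], the divergence between the transcripts is $M_f\,\mathrm{kl}(\mu_f-\epsilon,\mu_f+\epsilon)$. Pinsker's inequality gives (F2).

### B.3 Proof of Proposition 6

Name the neighbors so that there is an arm $f\in A\setminus B$, and take any $i$. Then $\varphi(0,\pm\epsilon)=\pm\bar v\epsilon$. Let $\epsilon=\min(h,(2\kappa)^{-1/2})/\sqrt T$. Since $M_f\le T$, the distance in (F2) is at most $1/2$.

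By (F1), a round loses at least $\bar v\epsilon$ if it shows $f$ under $I(0,\epsilon)$ or omits $f$ under $I(0,-\epsilon)$. In each round the probabilities of these two events sum to at least $1/2$. Hence $2R\ge\bar v\epsilon T/2$, and $R=\Omega(\sqrt T)$. ∎

### B.4 Proof of Proposition 7

Let $A,B$ be a rival pair. Choose $e\in B\setminus A$ and $f\in A\setminus B$, and let $i=o(e)$. Comparability forces $A^i\subset B^i$, so $f\notin E_i$. With $a=\mu(B^i\setminus A^i)>0$,
$$\varphi(z,\epsilon)=az+\bar v\epsilon.$$
Let $\epsilon=T^{-1/3}$, with $T$ large enough that $\epsilon\le h$ and $\bar v\epsilon\le ah$.

In $I(h,\epsilon)$, every round that shows $f$ loses at least $ah$, so $M_f\le R/(ah)$. If $R>ahT^{2/3}/(2\kappa)$, we are done. Otherwise (F2) shows that the transcripts under $I(h,\epsilon)$ and $I(h,-\epsilon)$ are within total variation distance $1/2$.

Apply Lemma 5 with $y=\bar v+h$. Choose $z$ with $|z|\le\bar v\epsilon/(2a)\le h/2$ such that $x=\bar v+z$ is not exceptional. By part (ii), the event that $e$ is shown in round $t$ at bid $x$ is determined by the transcript at bid $y$. The law of the click table does not depend on $z$. Hence, for every $t$,
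$$\mathbb P_{I(z,\epsilon)}(e\notin S_t)+\mathbb P_{I(z,-\epsilon)}(e\in S_t)\ge\tfrac12.$$
We have $\varphi(z,\epsilon)\ge\bar v\epsilon/2$ and $\varphi(z,-\epsilon)\le-\bar v\epsilon/2$. By (F1), each of these two events costs at least $\bar v\epsilon/2$ in its instance. Summing over rounds gives $2R\ge\bar v\epsilon T/4$, that is, $R\ge\bar vT^{2/3}/8$. ∎

### B.5 Proof of Proposition 8

Let $A,B$ be a crossing pair. Then $A^i$ and $B^i$ are incomparable for some $i$, and $\psi(w)=w(B^i)-w(A^i)$ is a nonzero linear form. The witnesses in $(0,V)^E$ form a nonempty, relatively open subset of the hyperplane
$$\{w:\ w(B)-w(A)=c(B)-c(A)\}.$$
If $\psi$ vanished on all of them, this hyperplane would equal $\ker\psi$. That would force $A\triangle B\subseteq E_i$ and $c(A)=c(B)$, making the pair neutral.

We may therefore choose a witness with $\psi(w)\ne0$ and name the outcomes so that $\psi(w)>0$. Use this witness in Section B.2, with any arm $f$. Then $\varphi(z,0)=az$, where $a=\psi(w)/\bar v>0$. By incomparability there is an arm $e\in A^i\setminus B^i$.

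Apply Lemma 5 with $y=\bar v+h$, and choose $z\in[-h,-h/2]$ such that $\bar v+z$ is not exceptional. Run $I(z,0)$ and $I(h,0)$ on the same click table, and consider any round.

- If the first run omits $e$, it does not show $A$, and by (F1) it loses at least $ah/2$.
- If the first run shows $e$, then by part (i) so does the second. The second run then does not show $B$, and it loses at least $ah$.

Summing over rounds and taking expectations gives $2R\ge ahT/2$. ∎
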